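# Computational Limits of Projected Multi-Reference Alignment with Missing Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

In projected multi-reference alignment (MRA), a signal of odd length $p$ is randomly shifted, folded by a reflection-symmetric projection, and observed in Gaussian noise of variance $\sigma^2$. Balanov, Katz, Bendory and Edidin showed that three moments determine a generic signal, and that these moments can be inverted without an exponential sign search. We show that, under worst-case complexity assumptions, the second conclusion can fail when Fourier coefficients vanish, even though the first still holds.

We consider signals that are determined by three moments and whose nonzero Fourier coefficients are cube roots of unity. For these, $O(\sigma^6\log p)$ samples always suffice. Assuming the randomized exponential time hypothesis, we prove matching computational bounds. The best noise exponent of a polynomial-time algorithm is exactly $8$ when the permitted number of vanishing coefficients lies between a suitable power of $\log p$ and a fixed fraction of the spectrum. When only a fraction $(\log p)^{-\Delta}\ge 2/(p-1)$ is guaranteed to be nonzero, and $\Delta$ exceeds a constant, the optimal running time is $(p\sigma)^{\Theta(\Delta)}$. This unbounded loss is caused by the projection: on the same signals, polynomial-time algorithms attain exponent $6$ in cyclic MRA, and their best exponent in dihedral MRA is exactly $12$.

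## 1. Introduction

Multi-reference alignment asks for a signal given noisy copies of it, each moved by an unknown group element. At high noise its sample complexity is governed by moments: if order $d$ is the first to identify the orbit, then about $\sigma^{2d}$ samples are necessary and sufficient [1, 3, 4]. For cyclic shifts of a generic signal $d=3$, and efficient algorithms attain this rate [6, 12].

Identification by moments does not by itself give an algorithm. The distinction matters when, as in cryo-electron microscopy, a projection erases handedness. Each phase relation is then known only up to sign, and the signs must be chosen consistently.

**The projected model.** Let $p=2q+1$ and $\theta\in\mathbb R^p$. The model introduced in [3] has observations

$$y_i=\Pi(R_{\ell_i}\theta)+\sigma\xi_i,\qquad (\Pi v)[j]=v[j]+v[-j],\quad 1\le j\le q. \tag{1.1}$$

Here $R_\ell$ is the cyclic shift, and the $\ell_i\sim\mathrm{Unif}(\mathbb Z/p)$ and $\xi_i\sim\mathcal N(0,I_q)$ are independent. The target is the dihedral orbit $D_{2p}\cdot\theta$.

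**Moment-based recovery.** Balanov, Katz, Bendory and Edidin [2] proved that three moments determine this orbit, provided that no Fourier coefficient at a nonzero frequency vanishes and the phases satisfy a separation condition. Their algorithm fixes the signs one at a time. Weicht and Wein [16] independently gave a polynomial-time inversion for generic signals whose length is a power of two, subject to a checkable rank condition. We ask whether efficient recovery at the rate $\sigma^6$ extends to other signals that three moments determine.

Gaps between statistical and efficient recovery have been conjectured for heterogeneous MRA [9] and sparse MRA [7], on the evidence of particular algorithms. In PAC learning, Blanc, Koch, Strassle and Tan [8] derived such gaps from NP-hardness for specially constructed concept classes. Like theirs, our reduction needs to imitate only a limited number of samples.

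**Connection with dihedral MRA.** In dihedral MRA the signal is randomly shifted and reflected, but not projected. Edidin and Katz [10] proved generic identifiability from three moments and asked how hard the inversion is [10, Remark 3.13]. The proof in [2] rests on the equivalence of the projected and dihedral moments through order three. Our results show that the two models nevertheless differ in computational complexity.

**Main results.** Call a signal *ternary* if it has mean zero and its nonzero Fourier coefficients are cube roots of unity. The signals below all satisfy the identifiability conclusion of [2], and none has a small nonzero coefficient.

**Theorem 1.1 (Informal).** *Consider the ternary signals that are determined by their first three projected moments. Without a time limit, $O(\sigma^6\log p)$ samples recover them. Assume the randomized exponential time hypothesis, and ignore factors polynomial in $p$ in sample sizes. In the worst case over these signals:*

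1. *If the permitted number of vanishing coefficients is between a suitable power of $\log p$ and a fixed fraction less than one, the optimal noise exponent in polynomial time is $8$.*
2. *If at least a fraction $(\log p)^{-\Delta}\ge1/q$ of the coefficients is nonzero, where $\Delta$ exceeds an absolute constant, the optimal running time is $(p\sigma)^{\Theta(\Delta)}$. With no condition on the support it is $(p\sigma)^{\Theta(\log p/\log\log p)}$.*
3. *With no condition on the support, exponent $6$ is attainable in polynomial time in cyclic MRA, and the optimal polynomial-time exponent in dihedral MRA is $12$.*

The lower bounds apply to all algorithms with access to the samples, whether or not they use moments, and they pass to every larger class of signals. The matching upper bounds are proved only for ternary signals. The hard signals are not generic: they violate both hypotheses of [2]. Section 5.1 explains what follows for signals that satisfy those hypotheses.

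The proofs encode a uniquely solvable constraint problem in the Fourier phases. Three moments express the constraints, and so determine the solution. Yet the moments through a prescribed order can be written down without knowing the solution, and they suffice to simulate the data. The encoding is related to Saxe's proof that placing points on a line from unsigned distances is NP-hard [13]. The additional difficulty here is to hide the solution from higher moments.

**Organization of the paper.** Section 2 sets up the problem. Section 3 states the theorems and proves the results about population moments. Section 4 passes to finite samples and completes the proofs. Section 5 discusses genericity and open questions.

## 2. Preliminaries

### 2.1 The recovery problem

Throughout, $p=2q+1\ge7$, logarithms are binary, $\omega=e^{2\pi i/3}$, and $\hat\theta$ is the unitary discrete Fourier transform. A ternary signal is given by a support $S\subseteq\{1,\dots,q\}$ and a vector $x\in\mathbb F_3^S$. Writing $x_{-k}=-x_k$, we have $\hat\theta[k]=\omega^{x_k}$ for $k\in\pm S$, and $\hat\theta[k]=0$ otherwise.

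**Definition 2.1.** Let $\mathcal T_p$ be the set of ternary signals $\theta$ such that every $\theta'\in\mathbb R^p$ with the same moments $\mathbb E_\ell(\Pi R_\ell\theta')^{\otimes j}$, $j=1,2,3$, lies in $D_{2p}\cdot\theta$. Let $\mathcal T_p(\delta)$ be the subset with $|S|\ge\delta q$.

**Problem 2.2.** An algorithm receives $p$ and an integer $\sigma\ge1$, and draws samples. It *recovers* a class if, for all $p$, $\sigma$ and $\theta$ in the class, it outputs with probability at least $2/3$ a real vector within Euclidean distance $1$ of $D_{2p}\cdot\theta$.

Samples follow (1.1) unless stated otherwise. In the *cyclic* and *dihedral* models they are $g\theta+\sigma\xi$, with $g$ uniform in $\mathbb Z/p$ or $D_{2p}$.

Algorithms are randomized Turing machines that read the digits of the samples. Each sample costs at least one step, and *polynomial time* means $(p\sigma)^{O(1)}$. We describe Gaussian sampling and polynomial evaluation in exact arithmetic. Carrying a number of digits polynomial in the running time changes the success probabilities below by $o(1)$.

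### 2.2 Population moments and relations

For a signal of mean zero, [2, Section 2] gives $\Pi R_\ell\theta=p^{-1/2}AC_\ell$, where

$$C_\ell[k]=2\,\mathrm{Re}\bigl(\hat\theta[k]e^{-2\pi ik\ell/p}\bigr),\qquad A^\top A=pI_q-2\mathbf 1\mathbf 1^\top .$$

The projected moments are therefore equivalent to the Fourier-cosine moments $M^{(j)}=\mathbb E_\ell C_\ell^{\otimes j}$. For a ternary signal and $k_1,\dots,k_j\in S$, averaging over $\ell$ gives

$$M^{(j)}_{k_1,\dots,k_j}=\sum_{\varepsilon\in\{\pm1\}^j:\ \sum\varepsilon_ik_i\equiv0\ (\mathrm{mod}\ p)}\omega^{\sum\varepsilon_ix_{k_i}} . \tag{2.1}$$

All other entries vanish. Every entry is a real element of $\mathbb Z[\omega]$, hence an integer.

By [2, Section 3.1], a real signal $\theta'$ has the same first three moments as a ternary $\theta$ exactly when $|\hat\theta'|=|\hat\theta|$ and its phases $\phi'$ satisfy

$$\cos(\phi'_a+\phi'_b+\phi'_c)=\begin{cases}1,&x_a+x_b+x_c=0,\\-1/2,&x_a+x_b+x_c\ne0,\end{cases} \tag{2.2}$$

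for all $a,b,c\in\pm S$ with $a+b+c\equiv0$.

**Definition 2.3.** A *relation* is a vector $z\in\mathbb Z^S$ with $\sum_kz_kk\equiv0\pmod p$. Its *length* is $|z|=\sum_k|z_k|$, and a *triple* is a relation of length three. A relation is *neutral* if $\langle z,x\rangle=0$ in $\mathbb F_3$. A nonzero relation is *indecomposable* if no restriction $z|_U$, with $\emptyset\ne U\subsetneq\operatorname{supp}z$, is a relation.

Every nonzero relation splits into indecomposable *pieces* with disjoint supports. Since $p$ is odd, nonzero relations have length at least three. Those of length at most five are therefore indecomposable.

**Lemma 2.4.** *For an indecomposable $z$, the moments through order $|z|$ determine whether $z$ is neutral, in time $p^{O(|z|)}$.*

*Proof.* Let $P_m$ be the integer polynomial of degree $m$ with $P_m(u+u^{-1})=u^m+u^{-m}$. Then

$$\mathbb E_\ell\prod_{k\in\operatorname{supp}z}P_{|z_k|}(C_\ell[k])$$

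is the sum of $\omega^{\langle z',x\rangle}$ over the relations $z'$ obtained from $z$ by changing signs. If $z'=z-2z|_U$ is a relation, so is $z|_U$, because $p$ is odd. Hence $z'=\pm z$, and the sum is $2$ or $-1$ according as $z$ is neutral or not. ∎

### 2.3 Complexity assumptions

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{c\nu})$. It implies $\mathsf{NP}\ne\mathsf{RP}$. We use two published reductions.

- Valiant and Vazirani [15] give a randomized polynomial-time map on Boolean formulas that preserves unsatisfiability. It sends a satisfiable formula on $\nu$ variables to a uniquely satisfiable one with probability $\Omega(1/\nu)$.
- Barbanchon [5] gives a polynomial-time map from formulas to graphs under which the number of proper 3-colorings is six times the number of satisfying assignments.

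We also use not-all-equal (NAE) formulas, whose clauses require that three literals do not all agree. Write a Boolean formula as a circuit of AND gates on literals, and add a variable $f$ whose value is read as "false". Replace each gate $w=u\wedge v$ by

$$\mathrm{NAE}(u,v,\neg w),\qquad\mathrm{NAE}(u,\neg w,f),\qquad\mathrm{NAE}(v,\neg w,f),$$

and impose $\mathrm{NAE}(o,f,f)$ on the output $o$. This exactly doubles the number of solutions.

Fix an absolute constant $\beta$ such that, starting from 3-SAT on $\nu\ge2$ variables, these maps produce at most $\nu^\beta$ vertices or NAE clauses.

## 3. Main results

**Theorem 3.1 (Few missing frequencies).** *Fix $\delta,\epsilon\in(0,1)$.*

1. *With unrestricted time, $O(\sigma^6\log p)$ samples recover $\mathcal T_p$.*
2. *A polynomial-time algorithm recovers $\mathcal T_p(\delta)$ from $O(\sigma^8\log p)$ samples.*
3. *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm using $p^{O(1)}\sigma^{8-\epsilon}$ samples recovers the signals in $\mathcal T_p$ with $q-|S|\le p^\epsilon$. Under rETH, $p^\epsilon$ can be replaced by $(\log p)^{C_0}$ for an absolute constant $C_0$.*

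**Theorem 3.2 (Dependence on spectral density).** *There are absolute constants $c,C,\Delta_0>0$ with the following property. Let $\Delta=\Delta(p)\in[1,\log p]$ be an integer computable in time $p^{O(1)}$, and put $\delta=(\log p)^{-\Delta}$.*

1. *The class $\mathcal T_p(\delta)$ can be recovered in time $(p\sigma)^{C\Delta}$.*
2. *Assume rETH, and suppose that $\Delta\ge\Delta_0$ and $\delta\ge1/q$ for all large $p$. Then no algorithm running in time $(p\sigma)^{O(\Delta)}$ recovers $\mathcal T_p(\delta)$ from $p^{O(\Delta)}\sigma^{c\Delta}$ samples. In particular, none recovers it in time $(p\sigma)^{c\Delta}$.*

*Moreover, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm recovers $\mathcal T_p(p^{-\epsilon})$, for any fixed $\epsilon\in(0,1)$.*

Thus, under rETH, polynomial time is possible when $\Delta$ is bounded and impossible when $\Delta\to\infty$. Taking $\Delta$ just above and just below $\log q/\log\log p$ gives the optimal time $(p\sigma)^{\Theta(\log p/\log\log p)}$ for all of $\mathcal T_p$.

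**Theorem 3.3 (Removing the projection).** *The class $\mathcal T_p$ can be recovered in polynomial time from $O(\sigma^6\log p)$ cyclic samples, or from $O(\sigma^{12}\log p)$ dihedral samples. With unrestricted time, $O(\sigma^6\log p)$ dihedral samples suffice. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm recovers it from $p^{O(1)}\sigma^{12-\epsilon}$ dihedral samples, for any fixed $\epsilon>0$.*

The theorems are proved in Section 4.3. Sections 3.1 and 3.2 construct the hard signals, and Section 3.3 gives the recovery algorithm.

### 3.1 Hard signals with almost full spectrum

**Proposition 3.4.** *Let an NAE formula with $m$ clauses have exactly two solutions, and let $p\ge400(6m+1)^4$. A randomized procedure, given only the formula and $p$, outputs three tensors in time $p^{O(1)}$. With probability at least $0.99$, they are the first three moments of a signal in $\mathcal T_p$ with $q-|S|\le36m^2$. The values of $x$ at frequencies listed by the procedure then form a solution.*

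*Proof.* **Construction.** Give the three literal occurrences in each clause frequencies $g,g',g''\in\mathbb Z/p$, where $g,g'$ are independent and uniform and $g''=-g-g'$. Let $\mathcal G$ consist of all these frequencies and their negatives.

There are at most $(6m+1)^4$ signed sums of at most four occurrences. Each is a linear form in the random choices, with coefficients of absolute value at most four. A nonzero form vanishes with probability at most $4/p$. Hence, with probability at least $0.99$, such a sum vanishes only if it cancels in pairs or is $\pm$ the sum of a clause. Assume this. Then $\mathcal G$ has $6m$ distinct nonzero elements, and a nonzero sum of two of them determines its summands.

Let $E$ be the set of differences $g-g'$ between distinct occurrences of the same variable. It is disjoint from $\mathcal G\cup\{0\}$. Put

$$B=\bigl(\mathbb Z/p\setminus(\mathcal G\cup(\mathcal G+\mathcal G))\bigr)\cup E,\qquad \pm S=B\cup\mathcal G .$$

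At most $36m^2$ frequencies are missing from $\pm S$, and fewer than $p/4$ are missing from $B$. Fix a solution, with truth values $\pm1\in\mathbb F_3$. Set $x=0$ on $B$, and let $x_g$ be the value of the literal with frequency $g$.

**The moments do not require the solution.** The first two moments depend only on $S$. A triple is classified by how many of its terms lie in $\mathcal G$.

- With none, it is neutral.
- With one, it is not neutral.
- With two, these terms are $g,-g'$ for occurrences of one variable. It is neutral exactly when the two literals have the same sign.
- With three, it is $\pm$ a clause. It is not neutral, because three signs sum to zero in $\mathbb F_3$ only if they all agree.

So the formula and the frequencies determine the third moment.

**The moments determine the orbit.** Let $\theta'$ have the same moments. By (2.2), $\phi'_a+\phi'_b=\phi'_{a+b}$ modulo $2\pi$ whenever $a,b,a+b\in B$. For $k\in\mathbb Z/p$, define $\psi(k)=\phi'_a+\phi'_{k-a}$ using any $a$ with $a,k-a\in B$.

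To compare two choices $a,a'$, pick $b$ with $b,\ k-b,\ b-a,\ b-a'\in B$. This is possible because $B$ misses fewer than $p/4$ points. Then

$$\phi'_a+\phi'_{k-a}=\phi'_a+\phi'_{b-a}+\phi'_{k-b}=\phi'_b+\phi'_{k-b},$$

and likewise for $a'$. So $\psi$ is well defined, and it equals $\phi'$ on $B$. Given $k,k'$, choose $a$ with $a,\ k-a,\ k'+a\in B$. Then

$$\psi(k)+\psi(k')=\phi'_a+\phi'_{k-a}+\phi'_{-a}+\phi'_{k'+a}=\psi(k+k').$$

Thus $e^{i\psi}$ is a character, and after shifting $\theta'$ we have $\phi'=0$ on $B$.

Each $g\in\mathcal G$ is a sum of two elements of $B$, so (2.2) gives $\phi'_g=\pm2\pi/3$. The triples through $E$ make these signs the literal values of a single assignment, and the clause triples make it a solution. The two solutions are negatives of each other, so $\theta'$ is $\theta$ or its reflection. ∎

### 3.2 Hard signals for moments of any order

In Proposition 3.4, fourth moments reveal the solution. To defeat higher moments, we place the unknown signs so far apart that no short indecomposable relation involves two of them.

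**Proposition 3.5.** *Let $G$ be a graph on $N$ vertices with exactly six proper 3-colorings. Let $d\ge3$ and $K\ge1$ be integers, put $Q=N\lceil\log p\rceil$, and suppose that $p\ge KQ^{5d}$. A randomized procedure, given only $G,d,K,p$, outputs $d$ tensors in time $p^{O(d)}$. With probability at least $0.99$, they are the first $d$ moments of a signal in $\mathcal T_p$ with $\{1,\dots,K\}\subseteq S$. The values of $x$ at frequencies listed by the procedure then form a proper coloring of $G$.*

*Proof.* **Step 1: the support.** The number of colorings forces $G$ to be connected and to have an edge. Fix a vertex $v_0$. There are exactly two proper colorings $\pm\tau:V(G)\to\mathbb F_3$ with $\tau(v_0)=0$.

Form $\Gamma$ by replacing each edge of $G$ by a path of $2d+1$ edges, and *mark* the middle edge of each path. Give each new vertex the color of the nearest original vertex. Then $\tau$ changes exactly across the marked edges.

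Put

$$w=\lceil\log d\rceil,\qquad L=(d+1)w,\qquad H=KQ^{3d}.$$

The hypothesis gives $\log p\ge5d$. Hence $2^L\le(2d)^{d+1}\le Q^{d+1}$ and

$$d\,2^LH\le KQ^{4d+2}\le p/4. \tag{3.1}$$

For $v\in V(\Gamma)$, draw independent uniform $h_v\in\{1,\dots,H\}$ and set $g_v=2^Lh_v$. For an edge $uv$ set $g_{uv}=|g_u-g_v|$. For $g\le q$, define the halving chain

$$\mathrm{ch}(g)=\bigl\{\lfloor g/2^j\rfloor,\ \lceil g/2^j\rceil:\ 0\le j<\lceil\log p\rceil\bigr\}\setminus\{0\}.$$

Finally, let

$$B=\{1,\dots,K\}\cup\mathrm{ch}(q)\cup\mathrm{ch}(g_{v_0})\cup\bigcup_{uv\in E(\Gamma)}\mathrm{ch}(g_{uv}),\qquad S=B\cup\{g_v:v\in V(\Gamma)\}.$$

If $k\in B$ and $k\ge2$, then $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ lie in $B$.

**Step 2: excluding accidental relations.** Each way in which a frequency enters $S$ gives it a *label*, consisting of an affine form in $h$ and a level.

| Frequency | Form | Level |
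|---|---|---|
| $g_v$ (a *vertex label*) | $2^Lh_v$ | $0$ |
| stage $j$ of $\mathrm{ch}(g_{uv})$ | $\pm2^{L-j}(h_u-h_v)$ | $j$ |
| stage $j$ of $\mathrm{ch}(g_{v_0})$ | $2^{L-j}h_{v_0}$ | $j$ |
| stage $j$ of $\mathrm{ch}(q)$ | $q/2^j$ | $\infty$ |
| $1,\dots,K$ | $0$ | $\infty$ |

The sign in the second row is that of $h_u-h_v$. A frequency differs from the value of its form by at most $K$, and equals it if the level is at most $L$. Counting both signs, the number of possible forms is at most

$$2(|E(\Gamma)|+2)(\lceil\log p\rceil+1)\le4dN^2\lceil\log p\rceil\le Q^2 .$$

Consider a sum of at most $d$ signed forms in which some $h_v$ has a coefficient of absolute value at least one. Fix the other variables. As $h_v$ varies, the values are spaced at least one apart, and by (3.1) they lie in an interval of length $p/4$. At most $2dK+1$ of them are within $dK$ of $p\mathbb Z$. There are at most $Q^{2d}$ sums, and $Q^{2d}(2dK+1)/H\le Q^{1-d}<0.01$. So with probability at least $0.99$:

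> (∗) Whenever at most $d$ labelled frequencies have a signed sum divisible by $p$, every coefficient of an $h_v$ in the corresponding sum of forms has absolute value less than one.

Assume (∗) from now on.

**Step 3: separating the levels.** Take a list of at most $d$ labelled frequencies. One of the $d+1$ intervals $(iw,(i+1)w]$, $0\le i\le d$, contains none of their levels. Write it as $(j_0,j_0+w]$, and call the terms of level at most $j_0$ *upper*. We claim:

> (∗∗) For every choice of signs making the sum of the list divisible by $p$, the signed forms of the upper terms sum to zero identically.

Indeed, the upper terms contribute to each coefficient a multiple of $2^{L-j_0}$. The other terms contribute at most $d\,2^{L-j_0-w-1}\le2^{L-j_0-1}$ in absolute value. A nonzero upper contribution would leave a coefficient of absolute value at least $2^{L-j_0-1}\ge1$, contrary to (∗).

Apply (∗∗) to lists of two terms, one with a vertex label. It shows that the $g_v$ are distinct and that $g_v\notin B$ for $v\ne v_0$. We may therefore define a ternary signal by

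$$x=0\ \text{ on }B,\qquad x_{g_v}=\tau(v).$$

**Step 4: the moments do not require the coloring.** Choose one label for each frequency, using the vertex label for each $g_v$. Fix $k_1,\dots,k_j\in S$ with $j\le d$. The vertices and edges named by the upper terms, together with the endpoints of those edges, form a subgraph of $\Gamma$. Here a term from $\mathrm{ch}(g_{v_0})$ names $v_0$. Every vertex term is upper, and only vertex terms contribute to the exponent in (2.1).

Let $\varepsilon$ be a sign pattern in (2.1), and let $Y$ be a component of the subgraph. Different components involve different variables. By (∗∗), the signed forms belonging to $Y$ sum to zero. This has two consequences.

- The signed frequencies belonging to $Y$ sum to zero. Reversing all their signs therefore gives another pattern in (2.1).
- If $v_0\notin Y$, the signs of the vertex terms in $Y$ sum to zero. To see this, set every $h_v=1$ in the identity of forms.

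If $Y$ has no marked edge, then $\tau$ is constant on $Y$. Either this constant is zero or $v_0\notin Y$. In both cases $Y$ contributes zero to the exponent.

Suppose that $Y$ has a marked edge $uv$. Since $Y$ has at most $d$ edges, it is a path containing no original vertex and no other marked edge. Let $e_Y(\varepsilon)$ be the sum of the signs of its vertex terms on the side of $u$. Then $Y$ contributes $(\tau(u)-\tau(v))e_Y(\varepsilon)$, where $\tau(u)-\tau(v)=\pm1$ in $\mathbb F_3$. Reversing the signs in $Y$ negates $e_Y$ and leaves the other components unchanged. The sum (2.1) is thus independent of these unknown factors $\pm1$:

$$M^{(j)}_{k_1,\dots,k_j}=\sum_{\varepsilon:\ \sum\varepsilon_ik_i\equiv0}\omega^{\sum_Ye_Y(\varepsilon)},$$

where $Y$ ranges over the components with a marked edge. The right side does not involve $\tau$, and all entries can be computed in time $p^{O(d)}$.

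**Step 5: three moments determine the orbit.** Let $\theta'$ have the same first three moments. Applying (2.2) to $\lfloor k/2\rfloor+\lceil k/2\rceil=k$ gives $\phi'_k=k\phi'_1$ on $B$, by induction. The triple $1+q+q=p$ gives $p\phi'_1=0$. After a shift, $\phi'=0$ on $B$, and in particular $\phi'_{g_{v_0}}=0$.

For an edge $uv$, the triple formed by $g_u,g_v,g_{uv}$ shows that $\phi'_{g_u}-\phi'_{g_v}$ is $\pm2\pi/3$ if the edge is marked, and zero otherwise. Since $\Gamma$ is connected, the phases define a proper coloring of $G$ that vanishes at $v_0$. It is $\pm\tau$, so $\theta'$ is $\theta$ or its reflection. ∎

### 3.3 From higher moments to linear equations

For $D\ge3$, let

$$W_D=\{x'\in\mathbb F_3^S:\ \langle z,x'\rangle=0\text{ for every neutral indecomposable }z\text{ with }|z|\le D\}.$$

> **Algorithm 1: Recovery from moments through order $D$**
>
> 1. Read $S$ from $M^{(2)}$.
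> 2. List the indecomposable relations of length at most $D$, and find the neutral ones by Lemma 2.4.
> 3. Compute $W_D$ by Gaussian elimination.
> 4. Search $W_D$ for a vector $x'$ with the observed set of neutral triples, and output the ternary signal $(S,x')$.

The true $x$ passes the last test. By (2.2), every vector that passes gives the correct orbit when $\theta\in\mathcal T_p$. The cost is $p^{O(D)}3^{\dim W_D}$, so it remains to bound the dimension. The first bound is a small-doubling argument of the kind used for Freiman homomorphisms [14, Chapter 5].

**Proposition 3.6.** *If $|S|\ge\delta q$, then $\dim W_4=O(\delta^{-1}\log p)$.*

*Proof.* For $k\in\pm S$, let $f(k)\in W_4^*$ be the functional $x'\mapsto x'_k$. These functionals span $W_4^*$. Nonzero relations of length at most four are indecomposable, so

$$a+b\equiv a'+b'\ \text{ and }\ x_a+x_b=x_{a'}+x_{b'}\quad\Longrightarrow\quad f(a)+f(b)=f(a')+f(b').$$

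Given a subspace $V\subseteq W_4^*$, partition $\pm S$ by the value of $f$ modulo $V$. Let $a_1,\dots,a_r$ represent the classes, and let $U$ be a largest class. The map

$$(a_i,b)\mapsto(a_i+b,\ x_{a_i}+x_b)\in\mathbb Z/p\times\mathbb F_3,\qquad b\in U,$$

is injective, because a collision forces the two representatives into one class. Hence $r|U|\le3p$.

If $|U|\le|S|$, some other class has at least $|S|/r\ge\delta|U|/9$ elements. Adding one vector to $V$ merges it with $U$. Starting from $V=0$, we reach $|U|>|S|$ after $O(\delta^{-1}\log p)$ steps. Then $r\le9/\delta$, and $\dim W_4\le\dim V+r$. ∎

For smaller densities we use the identifiability hypothesis.

**Lemma 3.7.** *If $\theta\in\mathcal T_p$, the triples span a subspace of codimension at most one in $\mathbb F_3^S$.*

*Proof.* Let $\Lambda$ be the lattice of relations. Since $\mathbb Z^S/\Lambda$ is cyclic, it suffices to show that the triples generate $\Lambda$. Otherwise some character $\psi(z)=\prod_k\psi_k^{z_k}$ of $\mathbb Z^S$ is trivial on all triples but not on $\Lambda$. Multiplying each $\hat\theta[k]$, $k\in S$, by $\psi_k$ preserves the first three moments, and so does multiplying each by $\bar\psi_k$.

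The character $\chi(z)=\omega^{\langle z,x\rangle}$ of $\Lambda$ is unchanged by shifts and conjugated by reflection. Identifiability therefore forces $\chi\psi=\chi\bar\psi=\bar\chi$ on $\Lambda$. Multiplying gives $\chi^4=1$. As $\chi^3=1$, both $\chi$ and $\psi$ are trivial on $\Lambda$, a contradiction. ∎

**Proposition 3.8.** *Let $p>64$, let $\Delta\ge1$ be an integer, and let $\theta\in\mathcal T_p(\delta)$ with $\delta=(\log p)^{-\Delta}$. For $D=10^4(\Delta+1)$,*

$$\dim W_D\le2(\Delta+1)\lceil\log p\rceil+450^2 .$$

*Proof.* Put $r=\Delta+1$, $N=r\lceil\log p\rceil$ and $b=450$, and suppose that the bound fails. Then $|S|>2N$. By Lemma 3.7 there are $N+b^2$ triples that are linearly independent as functionals on $W_D$. None of them is neutral. We will find a dependence between two of them.

**Step 1: the triples have disjoint supports.** Suppose that two of them, $t$ and $t'$, share a frequency. If $t+t'$ were decomposable, it would have length six and split into two triples with disjoint supports. One of these would share two of its three signed terms with $t$ or with $t'$. Two terms of a triple determine the third, so the pieces would be $t$ and $t'$, which overlap.

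Thus $t+t'$ is indecomposable, and likewise $t-t'$. One of the two is neutral and so vanishes on $W_D$. This contradicts independence.

**Step 2: a short relation meets two of the triples.** Fewer than $b^2$ elements of $\mathbb Z/p$ have additive order less than $b$. We may therefore keep $N$ triples all of whose frequencies have order at least $b$. Choose a frequency $a_i$ from each.

Consider pairs $(I,s)$, where $I\subseteq\{a_1,\dots,a_N\}$ has size $r$ and $s\in S\setminus\{a_1,\dots,a_N\}$. Their number is

$$\binom Nr(|S|-N)>(\log p)^r\,\frac{\delta q}2\ge\frac{p\log p}6>p .$$

Two pairs have the same sum modulo $p$, and their sets $I$ differ. Subtracting gives a relation with entries in $\{0,\pm1\}$ and length at most $2r+2$. Its support contains at least two of the $a_i$ and at most two other frequencies. Each of its pieces involves at least three frequencies, so some piece contains two of the $a_i$. Let $t,t'$ be the corresponding triples.

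**Step 3: many nearby relations are indecomposable.** Put $U_0=\operatorname{supp}t\cup\operatorname{supp}t'$. Call an indecomposable relation a *bridge* if its support meets both $\operatorname{supp}t$ and $\operatorname{supp}t'$. Choose a bridge $z$ minimizing

$$\Phi(z)=|z|+6b\,|\operatorname{supp}z\setminus U_0| .$$

By Step 2, $\Phi(z)\le(2r+2)(6b+1)$. For $0\le i,j<b$, put $z_{ij}=z+it+jt'$. Then $|z_{ij}|<|z|+6b\le D$.

Call $(i,j)$ *exceptional* if $z_{ij}|_U$ is a relation, possibly zero, for some nonempty $U\subseteq U_0$ containing neither $\operatorname{supp}t$ nor $\operatorname{supp}t'$. There are at most $48$ such sets $U$. Each cuts one of the triples, say $t$, into one term and two terms. Then $\sum_{k\in U}t_kk$ is congruent to $\pm$ a frequency of $t$, which has order at least $b$. For this $U$, each $j$ admits at most one exceptional $i$. So at most $48b$ pairs are exceptional.

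We claim that $z_{ij}$ is indecomposable for every other pair. Both triples have at least two frequencies, since none of their frequencies has order three. Singletons are thus admissible sets $U$, and $U_0\subseteq\operatorname{supp}z_{ij}$. Split $z_{ij}$ into pieces.

Suppose that no piece is a bridge. Let $Y$ be the union of the supports of the pieces meeting $\operatorname{supp}t$. Then $Y$ contains $\operatorname{supp}t$ and avoids $\operatorname{supp}t'$. Hence $z|_Y=z_{ij}|_Y-it$ is a relation. This is impossible, since $z$ is indecomposable and meets both $Y$ and its complement.

So some piece $z'$ is a bridge. Since $|z'|<|z|+6b$, minimality of $\Phi$ forces $z'$ to contain all of $\operatorname{supp}z\setminus U_0$. The remaining pieces are supported on a subset of $U_0$ that contains neither triple's support. As $(i,j)$ is not exceptional, this subset is empty. This proves the claim.

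**Step 4: the dependence.** Divide the $b\times b$ array of pairs into $3\times3$ blocks. Since $b^2/9>48b$, some block has no exceptional pair. Its nine relations are indecomposable. Exactly three are neutral, because $\langle t,x\rangle\ne0$. The difference of two neutral ones is a nontrivial $\mathbb F_3$-combination of $t$ and $t'$ that vanishes on $W_D$, a contradiction. ∎

## 4. Finite-sample analysis

### 4.1 Empirical moments and Gaussian debiasing

**Lemma 4.1.** *For a ternary signal, in each of the three models, the moments through order $D$ can be found exactly with probability at least $0.9$. This takes $n=(C_1D\sigma^2)^D\log p$ samples, with $C_1$ absolute, and $np^{O(D)}$ arithmetic operations.*

*Proof.* In the projected model, $v=\sqrt p\,A^{-1}y$ equals $C_\ell+\zeta$, where $\zeta$ is centered Gaussian with covariance

$$\sigma^2p(A^\top A)^{-1}=\sigma^2(I_q+2\mathbf 1\mathbf 1^\top).$$

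Each coordinate of $\zeta$ has variance $3\sigma^2$. Generate an independent copy $\zeta'$. The law of $\zeta+i\zeta'$ is invariant under multiplication by complex numbers of modulus one, so every nonconstant monomial in its coordinates has mean zero.

Therefore $\prod_{s=1}^j(v+i\zeta')[k_s]$ is an unbiased estimate of $M^{(j)}_{k_1,\dots,k_j}$. By Hölder's inequality its second absolute moment is $(O(j\sigma^2))^j$. A median of $O(D\log p)$ sample means of its real part estimates all entries within $1/4$. Round to the nearest integer.

In the other two models, apply the same procedure to the Fourier coefficients of $y+i\sigma\xi'$, with $\xi'$ an independent standard Gaussian vector. The entry indexed by $k_1,\dots,k_j\in\mathbb Z/p$ vanishes unless $\sum k_s\equiv0$. In that case it is $\prod\hat\theta[k_s]$ in the cyclic model, and the real part of this product in the dihedral model. These values lie in fixed finite sets, so rounding applies again. ∎

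### 4.2 Simulating observations from moments

Signals with matching moments are known to give close distributions at high noise [1, 4]. We need a constructive version that uses the moments alone.

**Lemma 4.2.** *Let $d\ge1$ and $\sigma\ge p\ge32(d+1)$. Given the first $d$ moments of a ternary signal in any of the three models, one can generate $n$ vectors in $np^{O(d)}$ expected operations whose joint law is within total variation distance*

$$3\sqrt n\,(p/\sigma)^{d+1}$$

*of that of $n$ observations.*

*Proof.* The noiseless observation $X$ satisfies $\|X\|\le\sqrt{2p}$. Put

$$\rho=\sqrt{2p}/\sigma,\qquad\eta=(4\rho\sqrt{d+1})^{d+1}\le(p/\sigma)^{d+1}\le1 .$$

All densities and function norms below refer to the standard Gaussian measure. The density of $y/\sigma$ has the Hermite expansion

$$F(u)=\mathbb E\,e^{\langle X,u\rangle/\sigma-\|X\|^2/2\sigma^2}=\sum_\alpha\frac{\mathbb E X^\alpha}{\sigma^{|\alpha|}\alpha!}\,\mathrm{He}_\alpha(u).$$

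Its part $F_j$ of degree $j$ satisfies $\|F_j\|_2^2\le\rho^{2j}/j!$. The truncation $F_{\le d}$ is computable from the given moments, and $\|F-F_{\le d}\|_2\le\rho^{d+1}\le\eta/2$.

Gaussian hypercontractivity [11, Chapter 11] states that $\|f\|_s^2\le\sum_j(s-1)^j\|f_j\|_2^2$ for $s\ge2$. It gives

$$\|F-1\|_{2d+2}^2\le e^{(2d+1)\rho^2}-1\le4(d+1)\rho^2 .$$

Let $\mathrm{cl}$ denote clipping to $[1/2,2]$. Pointwise, $|F-\mathrm{cl}(F)|\le2^d|F-1|^{d+1}$, so $\|F-\mathrm{cl}(F)\|_2\le\eta/2$. Since clipping is a contraction, $f=\mathrm{cl}(F_{\le d})$ satisfies $\|F-f\|_2\le\eta$.

Draw a standard Gaussian $u$, accept it with probability $f(u)/2\ge1/4$, and output $\sigma u$. The accepted $u$ has density $\tilde f=f/\|f\|_1$. Since $f\ge1/2$, we have $\|\sqrt F-\sqrt f\|_2\le\sqrt2\,\eta$. Normalizing $\sqrt f$ at most doubles its distance from the unit vector $\sqrt F$. Hence the Hellinger affinity $a=\langle F^{1/2},\tilde f^{1/2}\rangle$ is at least $1-4\eta^2$. For $n$ independent draws, the total variation distance is at most $\sqrt{1-a^{2n}}\le\sqrt{8n}\,\eta$. ∎

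### 4.3 Proofs of Theorems 3.1–3.3

**Upper bounds.** In all three models, Lemma 4.1 with $D=3$ finds $S$ and the neutral triples from $O(\sigma^6\log p)$ samples. Exhaustive search over $\mathbb F_3^S$ then recovers the orbit. This proves the statements with unrestricted time.

For Theorem 3.1(2), combine Lemma 4.1 with Algorithm 1 at $D=4$. By Proposition 3.6 the search takes time $p^{O(1/\delta)}$. For Theorem 3.2(1), take $D=10^4(\Delta+1)$. By Proposition 3.8 the search takes time $p^{O(\Delta)}$; for $p<64$ the search space is bounded anyway. Estimating the moments takes time $(p\sigma)^{O(\Delta)}$.

In the cyclic model, the third moment gives $\langle t,x\rangle$ for every triple $t$. Any solution of these linear equations gives the correct orbit, by (2.2).

In the dihedral model, output $x'=0$ if all triples are neutral. Otherwise fix a triple $t_0$ that is not neutral. After a reflection we may assume $\langle t_0,x\rangle=1$. For every triple $t$, the moments through order six tell whether $t$ and $t-t_0$ are neutral, and hence give $\langle t,x\rangle$. Solve the same linear system.

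**The reduction.** Suppose that a recovery algorithm uses time at most $T$ and at most $n\le T$ samples. Start with a 3-SAT instance on $\nu$ variables and apply the maps of Section 2.3. Choose parameters for which Lemma 4.2 and Proposition 3.4 or 3.5 apply, and for which

$$\sqrt n\,(p/\sigma)^{d+1}\to0\qquad\text{as }\nu\to\infty. \tag{4.1}$$

Compute the moments through order $d$, simulate $n$ samples, and run the algorithm for at most $T$ steps. For each of the $2p$ dihedral images of its output, round the listed Fourier coefficients to cube roots of unity. Accept if this gives a solution of the NAE formula, or a proper coloring of the graph.

An unsatisfiable instance is never accepted. If the isolated formula has exactly one solution, then with probability at least $1/2$ one of the images is within distance $1$ of the constructed signal. By conjugate symmetry, each of its coefficients at a nonzero frequency is then within $1/\sqrt2<\sqrt3/2$ of the true value, so rounding succeeds. Repeating $O(\nu)$ times decides 3-SAT with one-sided error in time $(\nu Tp^d\log\sigma)^{O(1)}$.

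It remains to choose the parameters. Below, $\sigma=p^a$ for a sufficiently large integer constant $a$, unless another value is given.

**Theorem 3.1(3).** Use Proposition 3.4, so that $d=3$. The left side of (4.1) is at most $p^{O(1)}\sigma^{-\epsilon/2}$, which tends to zero. Choose an odd $p=\nu^{O(1)}$ with $p\ge400(6m+1)^4$ and $36m^2\le p^\epsilon$. The reduction then gives $\mathsf{NP}=\mathsf{RP}$.

For the statement under rETH, take

$$p=2^{\lceil\nu^{1/3}\rceil}+1. \tag{4.2}$$

Then $36m^2\le(\log p)^{6\beta+1}$ for large $\nu$, and the reduction takes time $2^{O(\nu^{1/3})}$.

**Theorem 3.2(2).** Take $p$ as in (4.2), so that $Q\le(\log p)^{3\beta+2}$. Put

$$c=\frac1{15\beta+10},\qquad\Delta_0=3/c,\qquad d=\lfloor c\Delta\rfloor .$$

Then $d\ge3$ and $Q^{5d}\le1/\delta$. Since $\delta q\ge1$, there is an integer $K\in[\delta q,\delta p]$. Proposition 3.5 applies and produces a signal in $\mathcal T_p(\delta)$. As $c\Delta\le d+1$, the left side of (4.1) is at most $(p^{O(1)}\sigma^{-1/2})^{d+1}$, which tends to zero. The reduction takes time

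$$p^{O(\Delta)}\le2^{O(\log^2p)}=2^{O(\nu^{2/3})},$$

contradicting rETH.

For the last assertion of Theorem 3.2, suppose that $T\le(p\sigma)^{C'}$ for an integer $C'$. Take $\sigma=p^2$ and $d=2C'+3$, so that (4.1) holds. Choose an odd $p=\nu^{O(1)}$ with $Q^{5d}\le p^\epsilon$, and choose $K$ as above for $\delta=p^{-\epsilon}$. The reduction runs in polynomial time.

**The lower bound in Theorem 3.3.** Use Proposition 3.5 with $d=5$, $K=1$ and $p=\nu^{O(1)}$. In Fourier coordinates, each nonzero entry of a dihedral moment of order at most five equals $\mathrm{Re}\,\omega^{\langle z,x\rangle}$ for a known relation $z$ of length at most five. Such a relation is zero or indecomposable, so Lemma 2.4 computes the entry from the projected moments.

We can therefore simulate dihedral samples by Lemma 4.2. For $n\le p^{O(1)}\sigma^{12-\epsilon}$, condition (4.1) holds, and the reduction gives $\mathsf{NP}=\mathsf{RP}$. ∎

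## 5. Discussion and outlook

### 5.1 Generic signals near the hard ones

Discarding a set of measure zero does not remove the lower bounds. Suppose that an algorithm, with given time and sample bounds, succeeds on almost every signal in some neighborhood of one of our classes. For example, it might succeed on those that satisfy the hypotheses of [2]. For fixed $p,\sigma,n$, the law of the samples is continuous in $\theta$ in total variation. Passing to the limit shows that the algorithm succeeds on the class itself.

The statistical upper bound also persists on a sufficiently small neighborhood, since the rounding in Lemma 4.1 returns the moments of the nearby ternary signal. Thus an efficient finite-sample version of the algorithm in [2] must pay for proximity to degenerate signals, even where an unrestricted estimator does not.

### 5.2 Future work

We have not determined the smallest number of missing frequencies that forces exponent $8$, or the best constants in Theorem 3.2. It would also be useful to extend the upper bounds to arbitrary phases under a quantitative identifiability condition.

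In Proposition 3.5, low-order moments leave the handedness of many separate parts of the signal to be fixed by global consistency alone. Whether random phases on a prescribed support can make this consistency problem hard on average remains open.
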